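\documentclass[10pt]{article}

\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{appendix}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Qt}{\widetilde{\mathbb{Q}}}
\newcommand{\Qn}{\widehat{\mathbb{Q}}_n}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\be}{\boldsymbol{\epsilon}}

\begin{document}

\title{A Short Proof of the Optimal Policy Theorem\\ for Wasserstein Robust Market Making}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Fang and Israel that reduces entropy-regularized Wasserstein robust market making to a concave problem in two variables. The proof uses no transport duality, no minimax theorem and no Hessian. We also show that their variance condition, originally attached only to concavity, is needed for the policy formula as well. Without it the formula can fail, and we give a corrected formula that holds for every radius.
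\end{abstract}

\section{Introduction}

A market maker earns the spread between the bid and the ask, and in exchange carries the risk of the inventory that trading leaves behind. The right quotes depend on the law of the incoming orders, which in practice has to be estimated from data.

The classical models of Ho and Stoll \cite{ho} and Avellaneda and Stoikov \cite{as} take this law as given. Misspecified models were treated by Cartea, Donnelly and Jaimungal \cite{cdj}, and more recently by Chen et al.\ \cite{chen}. Fang and Israel \cite{fi} brought Wasserstein distributionally robust optimization \cite{kuhn} to a one-period model with randomized quotes and an entropy bonus. Their main result, Theorem 1 of \cite{fi}, identifies the optimal policy as a Gibbs density. Its parameters solve a two-dimensional problem, which is concave when the empirical variances are large enough relative to the radius.

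The proof in \cite{fi} is the only one we know. It exchanges a maximum and an infimum by appeal to Mai and Jaillet \cite{mj}. It then finds the attainable moments through three Wasserstein duality computations and two propositions of Blanchet, Chen and Zhou \cite{bcz}, and finishes by bounding the determinant of a Hessian. Here the moments come from one application of Cauchy--Schwarz, and concavity comes from the equation of a circle. The exchange is proved directly, by monotone convergence.

The exchange does require a proof. The duality theorems of \cite{mj} assume either a convex uncertainty set or an adversary who responds to each action separately. In this model a single product measure is chosen for all quotes, and sets of product measures are generally not convex; see \cite{cob,kha}. We show that the exchange is valid under the variance condition and can fail without it. The existence of a saddle point is also known to depend on the radii in Wasserstein robust estimation \cite{ding}.

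Several of our ingredients are borrowed. The moment bound is the one-dimensional case of Gelbrich's inequality \cite{gel}, whose use in robust optimization is developed in \cite{nsfk}. Differentiating along a segment from a minimizer is the argument of Csisz\'ar \cite{csi} and Tops{\o}e \cite{top}; see also \cite{gd}, and \cite{mj} for finitely many actions. The plan of proving convexity of the exponent at each fixed quote is from \cite{fi}. What we add is the decomposition \eqref{eq:squares}, its use to obtain the saddle point, and the treatment of large radii. All of these ingredients are proved below.

\section{Model Setup}

We use the model of \cite{fi}. The mid-price $S$, the inventory $Q$, the inventory penalty $\eta>0$ and the entropy weight $\gamma>0$ are fixed. A \emph{policy} $\bpi$ is a probability density for the ask and bid spreads $\be=(\epsilon^+,\epsilon^-)\in(\mathbb{R}^+)^2$. All integrals are Lebesgue integrals over this quadrant, and policies that agree almost everywhere are identified.

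\begin{itemize}
\item \textbf{Assumption 1 (Order Flow):} The buy and sell orders are
$\Delta N^\pm=h^\pm(\epsilon^\pm)\,\Delta\widetilde N^\pm+f^\pm(\epsilon^\pm)$,
where $f^\pm$ and $h^\pm$ are known continuous functions, and $\Delta\widetilde N^+$ and $\Delta\widetilde N^-$ are independent real random variables.

\item \textbf{Assumption 2 (Uncertainty Sets):} We are given empirical distributions $\Qn^\pm$ with means $\alpha_n^\pm$, second moments $\beta_n^\pm$ and standard deviations $\sigma^\pm=\sqrt{\beta_n^\pm-(\alpha_n^\pm)^2}$. For a fixed $\delta\ge0$, the law of $(\Delta\widetilde N^+,\Delta\widetilde N^-)$ ranges over
\[
\U=\big\{\Qt=\Qt^+\otimes\Qt^- \;:\; W_2^2(\Qt^\pm,\Qn^\pm)\le\delta\big\}.
\]
Here $W_2^2$ is the infimum of $\E(X-\xi)^2$ over couplings $(X,\xi)$ of the two laws.\footnote{The balls are displayed as $W_2\le\delta$ in \cite{fi}, but the formulas and the proof of Theorem 1 there use $\delta$ as a bound on the squared cost. We do the same. For balls $W_2\le r$, put $\delta=r^2$.}
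\end{itemize}

We suppress the arguments of $f^\pm$ and $h^\pm$, and put
\begin{gather*}
A=(S+\epsilon^+)h^+,\qquad B=(S-\epsilon^-)h^-,\qquad C=Q+f^+-f^-,\\
L=\exp\Big\{\tfrac1\gamma\big[(S+\epsilon^+)f^+-(S-\epsilon^-)f^--\eta C^2\big]\Big\}.
\end{gather*}
Let $\alpha^\pm$ and $\beta^\pm$ be the first and second moments of $\Qt^\pm$. By independence, the expected reward of the quote $\be$ is
\begin{align}
g_{\Qt}(\be)&=\E^{\Qt}\Big[(S+\epsilon^+)\Delta N^+-(S-\epsilon^-)\Delta N^--\eta\,(Q+\Delta N^+-\Delta N^-)^2\Big]\nonumber\\
&=\gamma\log L+(A-2\eta Ch^+)\alpha^+-(B-2\eta Ch^-)\alpha^-\nonumber\\
&\qquad-\eta\Big((h^+)^2\beta^+-2h^+h^-\alpha^+\alpha^-+(h^-)^2\beta^-\Big).\label{eq:g}
\end{align}
The robust market making problem is
\begin{equation}\label{eq:robust}
\max_{\bpi}\ \inf_{\Qt\in\U}J(\bpi,g_{\Qt}),\qquad\text{where}\quad J(\bpi,g)=\int\bpi\,(g-\gamma\log\bpi).
\end{equation}
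We set $0\log0=0$, and $J=-\infty$ when the negative part of the integrand is not integrable. Thus $J$ is always defined and is nondecreasing in $g$.

The reduced problem is posed for $\ba=(\alpha^+,\alpha^-)$ in the square
\[
D=\big[\alpha_n^+-\sqrt\delta,\ \alpha_n^++\sqrt\delta\,\big]\times\big[\alpha_n^--\sqrt\delta,\ \alpha_n^-+\sqrt\delta\,\big].
\]
For $\ba\in D$, let $g_{\ba}$ be the function \eqref{eq:g} with
\begin{equation}\label{eq:u}
\beta^\pm=u^\pm(\alpha^\pm):=\Big(\sigma^\pm+\sqrt{\delta-(\alpha^\pm-\alpha_n^\pm)^2}\Big)^2+(\alpha^\pm)^2 .
\end{equation}
Then $e^{g_{\ba}/\gamma}$ is the function called $M$ in \cite{fi}. For a measurable real function $g$ we write $Z(g)=\int e^{g/\gamma}$. When $Z(g)$ is finite, $\bpi_g=e^{g/\gamma}/Z(g)$ is the \emph{Gibbs policy} of $g$.

\begin{itemize}
\item \textbf{Assumption 3 (Finite Objective):} $Z(g_{\ba})<\infty$ for all $\ba\in D$.
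\end{itemize}
This says that the objective of the reduced problem is real-valued. It is implicit in \cite{fi}, where $M$ is normalized to a density for every law in $\U$.

\section{Main Results}

The following is Theorem 1 of \cite{fi}, with the role of the variance condition made explicit.

\begin{theorem}\label{thm:main}
The two-dimensional problem
\begin{equation}\label{eq:reduced}
\sup_{\ba\in D}\ -\gamma\int e^{g_{\ba}/\gamma}
\end{equation}
has a solution. Let $\ba^*$ be any solution, and put
\[
\beta^{*,\pm}=u^\pm(\alpha^{*,\pm}),\qquad M^*=e^{g_{\ba^*}/\gamma},\qquad \bpi^*=\frac{M^*}{\int M^*},\qquad V=\gamma\log\int M^* .
\]
\begin{itemize}
\item[(a)] For every $\delta$ we have $\min_{\Qt\in\U}\sup_{\bpi}J(\bpi,g_{\Qt})=V$. The minimum is attained at a law with moments $\alpha^{*,\pm}$ and $\beta^{*,\pm}$, and $\bpi^*$ is the unique optimal policy against that law.
\item[(b)] Suppose that
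\begin{equation}\label{eq:cond}
\big(\beta_n^+-(\alpha_n^+)^2\big)\big(\beta_n^--(\alpha_n^-)^2\big)\ge\delta^2 .
\end{equation}
Then the objective in \eqref{eq:reduced} is concave, and $\bpi^*$ is the unique optimal policy for the robust problem \eqref{eq:robust}, whose value is $V$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:main}. The statement departs from \cite{fi} in one respect: there, the optimality of $\bpi^*$ for \eqref{eq:robust} is asserted without \eqref{eq:cond}. That assertion is false in general, as the next section shows. The computation in \cite{fi} that follows the exchange of maximum and infimum concerns the problem in (a), which we solve with no restriction on $\delta$.

\section{Allowing an Arbitrary Radius $\delta$}

When $\delta$ is large, the adversary may gain by mixing a market with excess buying and a market with excess selling. Such a mixture need not be a product measure, so \eqref{eq:reduced} can miss it. The remedy is to pass to the convex hull, as is done for worst-case expectations in \cite{kha}.

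\begin{theorem}\label{thm:large}\leavevmode
\begin{itemize}
\item[(a)] For every $\delta$, the functional $Z$ attains its minimum on the convex hull of $\{g_{\ba}:\ba\in D\}$. If $\bar g$ is a minimizer, then $\bpi_{\bar g}$ is the unique optimal policy for \eqref{eq:robust}. It equals $\bpi^*$ whenever the value of \eqref{eq:robust} is $V$, that is, whenever the maximum and the infimum can be exchanged.
\item[(b)] Whenever $0\le\sigma<\sqrt\delta$, there is a model satisfying Assumptions 1--3, with $\sigma^+=\sigma^-=\sigma$, in which no solution of \eqref{eq:reduced} gives an optimal policy for \eqref{eq:robust}.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:large}. By part (b), the policy formula would no longer hold if the right side of \eqref{eq:cond} were replaced by any smaller multiple of $\delta^2$. Theorem \ref{thm:large} is not used in the proof of Theorem \ref{thm:main}.

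\begin{appendices}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We prove three short propositions and then combine them.

\subsection{Two Inequalities for Gibbs Policies}

\begin{proposition}\label{prop:gibbs}
Let $Z(g)$ and $Z(g')$ be finite.
\begin{itemize}
\item[(i)] Every policy satisfies $J(\bpi,g)\le\gamma\log Z(g)$, with equality exactly when $\bpi=\bpi_g$.
\item[(ii)] If $Z((1-t)g+tg')\ge Z(g)$ for all $t\in(0,1]$, then $J(\bpi_g,g')\ge\gamma\log Z(g)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) This is the classical Gibbs inequality. We have $J(\bpi,g)=\gamma\log Z(g)+\gamma\int\bpi\log(\bpi_g/\bpi)$. The last integrand is at most $\bpi_g-\bpi$, with equality exactly where $\bpi=\bpi_g$, and $\int(\bpi_g-\bpi)=0$.

(ii) Put $v=(g'-g)/\gamma$. The hypothesis says that
\[
\int\bpi_g\,\frac{e^{tv}-1}{t}\ \ge\ 0\qquad(0<t\le1).
\]
The quotient is $\bpi_g$-integrable at $t=1$ because $Z(g')<\infty$, and it decreases to $v$ as $t\downarrow0$. Monotone convergence gives $\int\bpi_g v\ge0$. Hence $J(\bpi_g,g')=\gamma\log Z(g)+\gamma\int\bpi_g v\ge\gamma\log Z(g)$.
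\end{proof}

\subsection{Range of $\alpha^\pm$ and Largest Value of $\beta^\pm$}

In computations that involve only one side of the market, we drop the sign $\pm$ and write
\[
x=\alpha-\alpha_n,\qquad y=\sqrt{\delta-x^2},\qquad\text{so that}\quad u(\alpha)=(\sigma+y)^2+\alpha^2 .
\]

\begin{proposition}\label{prop:moments}
Every $\Qt\in\U$ has its mean $\ba$ in $D$ and satisfies $g_{\Qt}\ge g_{\ba}$. Conversely, every $\ba\in D$ is the mean of some $\Qt\in\U$ with second moments \eqref{eq:u}, and hence with $g_{\Qt}=g_{\ba}$.
\end{proposition}

\begin{proof}
Let $\xi\sim\Qn$, and let $X$ have mean $\alpha$ and standard deviation $s$. In any coupling, Cauchy--Schwarz gives
\[
\E(X-\xi)^2=x^2+s^2+\sigma^2-2\operatorname{Cov}(X,\xi)\ \ge\ x^2+(s-\sigma)^2 .
\]
So a law in the ball has $|x|\le\sqrt\delta$ and $s\le\sigma+y$, and therefore $\beta\le u(\alpha)$. The first claim follows because \eqref{eq:g} is nonincreasing in $\beta^\pm$.

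For the converse, write $\xi=\alpha_n+\sigma\zeta$, where $\zeta$ has mean $0$ and variance $1$ (if $\sigma=0$, take any such $\zeta$). Then $X=\alpha+(\sigma+y)\zeta$ has moments $\alpha$ and $u(\alpha)$, and $\E(X-\xi)^2=x^2+y^2=\delta$.
\end{proof}

\subsection{Convexity of the Reward}

\begin{proposition}\label{prop:convex}
Under \eqref{eq:cond}, the map $\ba\mapsto g_{\ba}(\be)$ is convex on $D$ for each $\be$.
\end{proposition}

\begin{proof}
We may assume $\delta>0$, since otherwise $D$ is a point. Put $k=\sigma/\sqrt\delta$ and $w=\sqrt\delta-y$. As a function of $x$, the graph of $w$ is the lower half of the circle $x^2+w^2=2\sqrt\delta\,w$. So $w$ is nonnegative and convex, and hence $w^2$ is convex. The equation of the circle also gives
\[
u(\alpha)=\beta_n+\delta+2\alpha_nx+2\sigma(\sqrt\delta-w)=(\text{affine in }\alpha)-k\,(x^2+w^2).
\]
Since $\alpha^+\alpha^--x^+x^-$ is affine in $\ba$, substitution in \eqref{eq:g} yields
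\begin{align}
g_{\ba}=(\text{affine in }\ba)&+\eta\Big[k^+(h^+x^+)^2+2(h^+x^+)(h^-x^-)+k^-(h^-x^-)^2\Big]\nonumber\\
&+\eta\Big[k^+(h^+w^+)^2+k^-(h^-w^-)^2\Big].\label{eq:squares}
\end{align}
Condition \eqref{eq:cond} says that $k^+k^-\ge1$, so the first bracket is a positive semidefinite quadratic form in $(x^+,x^-)$. Both brackets are therefore convex.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
By Fatou's lemma, $\ba\mapsto Z(g_{\ba})$ is lower semicontinuous on the compact set $D$, so \eqref{eq:reduced} has a solution $\ba^*$. Write $g^*=g_{\ba^*}$, so that $\bpi^*=\bpi_{g^*}$ and $V=\gamma\log Z(g^*)$. By Proposition \ref{prop:moments} and the monotonicity of $J$, the infima over $\U$ in (a) and in \eqref{eq:robust} may be taken over the functions $g_{\ba}$, $\ba\in D$.

(a) By Proposition \ref{prop:gibbs}(i), $\sup_{\bpi}J(\bpi,g_{\ba})=\gamma\log Z(g_{\ba})$, and the Gibbs policy is the only maximizer. This value is smallest at $\ba^*$, and Proposition \ref{prop:moments} supplies a law with the stated moments.

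(b) By Proposition \ref{prop:convex}, $e^{g_{\ba}/\gamma}$ is convex in $\ba$. Integrating shows that the objective in \eqref{eq:reduced} is concave. The same proposition gives, for $\ba\in D$ and $0<t\le1$,
\[
Z\big((1-t)g^*+tg_{\ba}\big)\ \ge\ Z\big(g_{(1-t)\ba^*+t\ba}\big)\ \ge\ Z(g^*).
\]
The two parts of Proposition \ref{prop:gibbs} now give, for every $\bpi\ne\bpi^*$ and every $\ba\in D$,
\[
J(\bpi,g^*)\ <\ V\ =\ J(\bpi^*,g^*)\ \le\ J(\bpi^*,g_{\ba}).
\]
So the worst-case value of $\bpi^*$ is $V$, and that of every other policy is smaller.
\end{proof}

\section{Proof of Theorem \ref{thm:large}}\label{app:large}

\begin{proof}
By Proposition \ref{prop:moments}, problem \eqref{eq:robust} asks us to maximize $R(\bpi)=\inf_{\ba\in D}J(\bpi,g_{\ba})$.

(a) The functions $g_{\ba}$ lie in a finite-dimensional space and depend continuously on $\ba$, so their convex hull is compact. On this hull $Z$ is finite by convexity and lower semicontinuous by Fatou's lemma. It therefore has a minimizer, which is a finite convex combination $\bar g=\sum_i\lambda_ig_{\ba_i}$ with all $\lambda_i>0$.

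Proposition \ref{prop:gibbs}(ii) gives $R(\bpi_{\bar g})\ge\gamma\log Z(\bar g)$. For any policy, Proposition \ref{prop:gibbs}(i) gives
\[
R(\bpi)\ \le\ \sum_i\lambda_iJ(\bpi,g_{\ba_i})\ =\ J(\bpi,\bar g)\ \le\ \gamma\log Z(\bar g),
\]
and the last inequality is strict unless $\bpi=\bpi_{\bar g}$. The integrals may be added because each integrand has an integrable positive part, by the pointwise bound in the proof of Proposition \ref{prop:gibbs}(i). So $\bpi_{\bar g}$ is the unique optimal policy. If $R(\bpi_{\bar g})=V$, then $J(\bpi_{\bar g},g_{\ba^*})\ge V$, which forces $\bpi_{\bar g}=\bpi^*$ by Proposition \ref{prop:gibbs}(i).

(b) Let both samples consist of the two points $\sigma$ and $-\sigma$. Fix $\gamma>0$ and $c>\sqrt\delta$, and take
\[
h^\pm\equiv1,\qquad f^\pm\equiv-c,\qquad Q=1,\qquad S=2\eta .
\]
Then \eqref{eq:g} and \eqref{eq:u} give
\begin{align*}
g_{\ba}(\be)&=-(c-\alpha^+)\epsilon^+-(c-\alpha^-)\epsilon^-+2\eta\,\phi(\ba)-\eta(1+2\sigma^2+2\delta),\\
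\phi(\ba)&=\alpha^+\alpha^--\sigma\sqrt{\delta-(\alpha^+)^2}-\sigma\sqrt{\delta-(\alpha^-)^2}.
\end{align*}
Hence Assumption 3 holds, and
\[
Z(g_{\ba})=\frac{K\,e^{2\eta\phi(\ba)/\gamma}}{(c-\alpha^+)(c-\alpha^-)},
\]
where $K>0$ does not depend on $\ba$. On the diagonal, $\phi(a,a)\ge-2\sigma\sqrt\delta$. With $\tau=\sqrt{\delta-\sigma^2}$ we have $\phi(\tau,-\tau)=-\delta-\sigma^2$. So for $|a|\le\sqrt\delta$,
\begin{equation}\label{eq:ratio}
\frac{Z(g_{(a,a)})}{Z(g_{(\tau,-\tau)})}\ \ge\ \frac{c^2-\tau^2}{(c+\sqrt\delta)^2}\,\exp\Big\{\frac{2\eta}{\gamma}\big(\sqrt\delta-\sigma\big)^2\Big\}.
\end{equation}
Choose $\eta$ so large that the right side exceeds $1$. Then every solution of \eqref{eq:reduced} has $\alpha^{*,+}\ne\alpha^{*,-}$, so $\bpi^*$ is a product of two exponential densities with different rates. In particular, $\bpi^*$ has finite entropy and $R(\bpi^*)$ is finite.

The reflected policy $\bpi'(\epsilon^+,\epsilon^-)=\bpi^*(\epsilon^-,\epsilon^+)$ differs from $\bpi^*$. Reflection permutes the functions $g_{\ba}$, so $R(\bpi')=R(\bpi^*)$. By strict concavity, the entropy of $\frac12(\bpi^*+\bpi')$ exceeds the common entropy of $\bpi^*$ and $\bpi'$ by some $\kappa>0$. Since the expected reward is linear in the policy,
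\[
R\big(\tfrac12(\bpi^*+\bpi')\big)\ \ge\ \tfrac12R(\bpi^*)+\tfrac12R(\bpi')+\gamma\kappa\ >\ R(\bpi^*).
\]
Thus $\bpi^*$ is not optimal.
\end{proof}

For a concrete instance, take $\delta=\gamma=1$, $\sigma=\frac12$, $c=2$ and $\eta=3$. The right side of \eqref{eq:ratio} is then $\frac{13}{36}e^{3/2}>1$. Because $\delta=1$, this instance applies whether $\delta$ bounds $W_2$ or $W_2^2$. The negative value of $f^\pm$ serves only to make $Z$ finite on the unbounded quadrant. If both spreads are confined to the same bounded interval, the argument works with any common constant value of $f^\pm$.

\end{appendices}

\end{document}
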